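# From Estimands to Sample Sizes: The Sharp Price of the ECE Population in Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The entire concurrently eligible (ECE) population defines treatment effects in a master protocol trial without reference to the randomization ratios. This invariance costs precision, and arms that share patients cannot all be allocated in the way that suits them. We ask how much larger a trial must be to estimate every ECE effect as precisely as a given design estimates its most precisely estimable effects. Under a standard planning model, the worst-case factor is the squared $L^2$ norm of the maximal operator of the eligibility sets. Consequently, if arms differ only in their enrollment windows, the factor is at most $3+2\sqrt2$ for any number of arms. If eligibility sets are nested or disjoint, it is at most $4$. Both constants are sharp, and the optimal allocation is explicit. A second allocation, which uses no information about arms that have yet to open, guarantees $6\sqrt2$ and $4$, respectively. With $K$ arms and arbitrary eligibility criteria, the worst-case factor is asymptotically $K/4$. No estimand specified one arm at a time does better to first order, whereas the best jointly specified allocation-invariant estimands have a worst-case factor of exact order $\sqrt K$.

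## 1 Introduction

### 1.1 Background

In a master protocol trial, the arms open to an individual depend on enrollment time and baseline characteristics. The individuals assigned to an arm therefore represent a population that changes with the randomization ratios. Qian et al. (2024) removed this dependence by defining each effect on the ECE population, which consists of everyone who could have received either intervention under comparison. They also derived efficient estimators for a given randomization scheme.

Their definition has consequences for design. The precision of an effect in a sub-study population depends on the arithmetic mean of the assignment probabilities. For the ECE effect it depends on their harmonic mean. An arm that is crowded out for part of its enrollment period cannot simply catch up later.

### 1.2 Three questions

*1. How many additional patients does the ECE estimand require?*

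If the allocation is left unchanged, the loss is unbounded even with two enrollment windows (Section 2.2). A designer can reallocate, however. We identify the loss that remains after optimal reallocation, and show that enrollment windows alone cannot push it above $3+2\sqrt2\approx5.83$.

*2. Must future arms be known in advance?*

The optimal allocation depends on the whole schedule, which is rarely available when a platform opens. We give a closed-form rule that depends only on the arms currently open and still has a bounded loss.

*3. Would another allocation-invariant estimand be cheaper?*

Under arbitrary eligibility criteria, no such estimand has a bounded loss. We determine the best possible order of growth.

### 1.3 Prior work

The closest statistical work concerns two experimental arms. Bofill Roig et al. (2023) optimized allocation over up to three periods for period-adjusted estimators, whose weights depend on the allocation. Bofill Roig et al. (2026) compared variances across target populations, including the ECE population, and noted that the effect of this choice on precision is poorly understood. We treat any number of arms and any eligibility criteria, and optimize the design before comparing estimands. Our benchmark is the minimum-variance weighting of Crump et al. (2006) and Li et al. (2018).

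Several tools come from other fields. Eigenvector allocations for disjoint survey domains are due to Niemiro and Wesołowski (2001); see also Wesołowski and Wieczorkowski (2015). Theorem 1 is a counterpart for overlapping populations. The linearization of the maximal operator in Theorem 2 is standard in the theory of Carleson embeddings (see Hänninen, 2018). As inequalities, Theorem 3(a) is Doob's, and Theorem 3(b) is due to Grafakos and Montgomery-Smith (1997) and Grafakos and Kinnunen (1998). We reproduce their covering argument and extremal functions; see also Cichomski and Osękowski (2022). Theorem 4 rests on an exponential estimate of the type introduced by John and Nirenberg (1961).

Theorem 5(b) adapts the oblivious routing example of Azar et al. (2003). For single-sink routing, Hajiaghayi et al. (2007) proved a square-root upper bound with an additional logarithm. Theorem 5(a) needs no logarithm in the present setting.

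To our knowledge, the identification of the sample size penalty with a maximal operator, the resulting sharp design bounds, and the non-anticipating allocation are new.

### 1.4 Outline of the article

Section 2 gives two examples, and Section 3 defines the price of an estimand. Section 4 constructs the allocations, whose guarantees appear in Section 5. Section 6 returns to the examples, and Section 7 concludes. Proofs are collected in the Supplement.

## 2 Real and Stylized Trials

### 2.1 The SIMPLIFY trial

SIMPLIFY studied discontinuation of hypertonic saline (HS) and of dornase alfa (DA) in two sub-studies. The data analyzed by Qian et al. (2024) contain 18 individuals eligible only for the HS study, 139 eligible only for the DA study, and 427 eligible for both. The sub-studies received 240 and 344 individuals.

### 2.2 A stylized trial

Consider two enrollment windows of equal size. Sub-study 1 is open in both, and sub-studies $2,\dots,K$ are open only in the second. Under equal randomization, an individual enters sub-study 1 with probability $1$ in the first window and $1/K$ in the second. The ratio of the arithmetic to the harmonic mean is $(K+1)^2/(4K)$. If each sub-study uses its own controls, this is the variance inflation from targeting the ECE population for arm 1.

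## 3 The Price of an Estimand

### 3.1 Randomization procedure

Let $Z$ record the enrollment window and the eligibility characteristics. It takes values in a finite set $\mathcal Z$, each with positive probability. We identify functions on $\mathcal Z$ with random variables and write $\|f\|^2=E(f^2)$.

There are $K$ experimental arms and a control arm $0$. Arm $j\ge1$ is available on a nonempty set $C_j\subseteq\mathcal Z$, and $\mu_j=P(Z\in C_j)$. An individual enters sub-study $j$ with probability $p_j(Z)$ and then receives the control with a fixed probability $\rho\in(0,1)$. In the multi-arm format, this corresponds to $\pi_0=\rho$ and $\pi_j=(1-\rho)p_j$. SIMPLIFY has $\rho=1/2$. The set of allocations is

$$
\mathcal P=\Big\{p:\ p_j\ge0,\quad p_j=0\text{ off }C_j,\quad \sum_{j=1}^Kp_j\le1\Big\}.
$$

Leftover probability can be given to any eligible sub-study, which never increases a variance below. Let $\mathcal P_+$ consist of the allocations with $p_j>0$ on $C_j$ for all $j$. The expected share of sub-study $j$ is $a_j=E(p_j)$.

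### 3.2 Populations and variances

A *weight* for arm $j$ is a function $w_j\ge0$ that vanishes off $C_j$ and has $E(w_j)=1$. With potential outcomes $Y^{(j)}$, it defines the estimand $E\{w_j(Z)(Y^{(j)}-Y^{(0)})\}$. The ECE estimand has

$$
w_j^{\rm ece}=I(Z\in C_j)/\mu_j .
$$

**Assumption 1 (Planning model).** Individuals are independent and identically distributed. For every $j$, $E(Y^{(j)}-Y^{(0)}\mid Z)$ is constant, and $\mathrm{Var}(Y^{(j)}\mid Z)=\sigma_j^2\in(0,\infty)$.

Time trends and prognostic effects are unrestricted. All weights give the same effect under this model, so comparing variances amounts to comparing power. The model is used for planning, and the estimators remain consistent without it.

The post-stratified estimator averages the within-stratum differences of means, with weights proportional to $w_j(z)$ times the stratum size. Given the cell counts, these differences are independent and have a common mean. With $n$ individuals, its asymptotic variance is therefore $V_j(p,w_j)/n$, where

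$$
V_j(p,w_j)=\alpha_jE(w_j^2/p_j)+\beta_jE(w_j^2) \tag{1}
$$

and $0/0=0$. The constants depend on the analysis set:

- With *pooled* concurrent controls, $\alpha_j=\sigma_j^2/(1-\rho)$ and $\beta_j=\sigma_0^2/\rho$.
- With *separate* sub-study controls, $\alpha_j=\sigma_j^2/(1-\rho)+\sigma_0^2/\rho$ and $\beta_j=0$.

For the ECE estimand with pooled controls and baseline variable $Z$, (1) is the semiparametric efficiency bound of Qian et al. (2024).

### 3.3 Cost and price

By the Cauchy–Schwarz inequality, the smallest variance over all weights is

$$
V_j^*(p)=\min_{w_j}V_j(p,w_j)=\Big[E\Big\{\frac{p_j}{\alpha_j+\beta_jp_j}\Big\}\Big]^{-1}.
$$

With separate controls, the minimizer is the sub-study population $w_j=p_j/a_j$. With pooled controls, it is inverse-variance weighting of the strata. Both depend on $p$. We call $w=(w_1,\dots,w_K)$ *allocation-invariant* when the same weights are used for every allocation.

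**Definition (Cost and price).** The cost of $w$ relative to $p\in\mathcal P_+$, and the price of $w$, are

$$
c(p,w)=\inf_{q\in\mathcal P}\max_j\frac{V_j(q,w_j)}{V_j^*(p)},\qquad
\Lambda(w)=\sup_{p\in\mathcal P_+}c(p,w).
$$

Suppose that a design with $n$ individuals meets its precision targets for some choice of populations. Then $\Lambda(w)n$ individuals, suitably allocated, meet the same targets for $w$, and no smaller factor works for all designs. The sets $C_j$ and the distribution of $Z$ are held fixed in this comparison.

## 4 Allocation Methods

### 4.1 Eigenvector allocation

Given variance targets $v_1,\dots,v_K>0$, define the symmetric nonnegative matrix

$$
B_{jk}=\frac{\sqrt{\alpha_j\alpha_k}\,E(w_jw_k)+I(j=k)\,\beta_jE(w_j^2)}{\sqrt{v_jv_k}} .
$$

Let $u$ be its positive Perron eigenvector. If $B$ is reducible, concatenate the Perron eigenvectors of its irreducible blocks. Set

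$$
x_j=u_j\sqrt{\alpha_j/v_j},\qquad q_j^{\rm eig}(z)=\frac{x_jw_j(z)}{\sum_kx_kw_k(z)} . \tag{2}
$$

For the ECE estimand, each arm has one fixed score $x_j/\mu_j$. Individuals are randomized among their eligible sub-studies in proportion to these scores.

### 4.2 Non-anticipating allocation

Suppose that each arm announces its window and planned size when it opens. Let $d_j=a_j/\mu_j$, the planned size of sub-study $j$ divided by the expected number of individuals eligible for it. Label the arms so that $\mu_1\le\dots\le\mu_K$, breaking ties by order of entry. For $\eta>0$, set

$$
H_j(z)=\sum_{k\le j}d_kI(z\in C_k),\qquad
q_j^{\rm on}(z)=I(z\in C_j)\,\eta\,d_j\,e^{-\eta H_j(z)} . \tag{3}
$$

Arms with large eligible populations thus yield to arms with small ones, without ever being shut out. Only arms available to the current individual enter (3). Neither future arms nor the eventual size of the platform need be known.

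## 5 Theory

### 5.1 Exact sample size and price

**Theorem 1.** *For any weights $w$ and targets $v_j>0$,*

$$
\min_{q\in\mathcal P}\max_j V_j(q,w_j)/v_j=\lambda_{\max}(B),
$$

*and (2) attains the minimum. Thus $\lambda_{\max}(B)$ is the smallest sample size at which all asymptotic variances meet their targets.*

Taking $v_j=V_j^*(p)$ gives the cost $c(p,w)$. To maximize it over $p$, define the maximal operator and its squared norm by

$$
M_wf(z)=\max_j I(z\in C_j)\,E(w_jf),\qquad
m(w)=\max_{f\ge0,\ f\ne0}\frac{\|M_wf\|^2}{\|f\|^2}.
$$

For the ECE estimand, $M_wf(z)$ is the largest average of $f$ over an eligibility set containing $z$.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) With separate controls, $\Lambda(w)=m(w)$.*

*(b) With pooled controls, replace each arm by $R\ge1$ arms having the same $C_j$, $w_j$ and $\sigma_j$. This leaves $m(w)$ unchanged, and*

$$
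m(w)\,\min_j\frac{\alpha_j}{\alpha_j+\beta_j/R}\ \le\ \Lambda(w)\ \le\ m(w).
$$

*(c) Suppose that controls are pooled and that $\pi_0(z)$ may also be chosen freely in both designs. Then the price of the ECE estimand is at most $m(w^{\rm ece})+1$, and its supremum over $R$ is at least $m(w^{\rm ece})$.*

For fixed $\rho$, therefore, $m(w)$ is the exact worst-case price of a list of eligibility sets under either analysis. Without repeated arms, pooling reduces the price by at most half when $\rho=1/2$ and the variances are equal.

### 5.2 Sharp bounds for the ECE estimand

Call a trial *hierarchical* if any two sets $C_j$ are nested or disjoint. Call it an *interval trial* if $\mathcal Z$ can be ordered so that every $C_j$ is an interval. A platform whose arms differ only in their opening and closing dates is an interval trial, whatever the accrual pattern. So is an umbrella trial whose criteria are ranges of one severity score.

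**Theorem 3.** *Write $m=m(w^{\rm ece})$.*

*(a) In a hierarchical trial, $m\le4$.*

*(b) In an interval trial, $m\le3+2\sqrt2$.*

*(c) Suppose that $Z=(T,X)$ with $T$ and $X$ independent, and $C_j=I_j\times D_j$ with intervals $I_j$ and hierarchical sets $D_j$. Then $m\le4(3+2\sqrt2)$.*

*(d) In any trial, $m\le(1+\sqrt{K+1})^2/4$.*

*The constants in (a)–(c) are the best that hold for all $K$. For every $K$, some trial has $m\ge(K+1)^2/(4K)$.*

The last example needs only closing dates and thresholds on one covariate whose distribution drifts over time. The independence in (c) therefore cannot simply be dropped.

**Corollary 1 (Price of the ECE population in platform trials).** *In an interval trial, take any allocation, any sample size $n$, and any target populations within the sets $C_j$. With $(3+2\sqrt2)n$ individuals, allocation (2) estimates every ECE effect with asymptotic variance at most that of the corresponding original comparison. This holds with pooled or separate controls, and in neither case can the constant be reduced.*

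### 5.3 Unknown future arms

**Theorem 4.** *Let $p\in\mathcal P_+$, and use its shares $a_j$ in (3). Take $(\eta,L)=(1/2,\,4)$ in a hierarchical trial and $(\eta,L)=(1/4,\,6\sqrt2)$ in an interval trial. Then $q^{\rm on}\in\mathcal P_+$ and, with pooled or separate controls,*

$$
V_j(q^{\rm on},w_j^{\rm ece})\le L\,V_j^*(p)\qquad\text{for every }j .
$$

The benchmark $p$ may use the entire schedule. In hierarchical trials, knowledge of future arms has no worst-case value, since $4$ is also the sharp constant in Theorem 3(a). In interval trials, the best non-anticipating constant lies between $3+2\sqrt2\approx5.83$ and $6\sqrt2\approx8.49$. We have not determined it exactly.

### 5.4 Other allocation-invariant estimands

**Theorem 5.**

*(a) In every trial there are weights $w$, depending only on $C_1,\dots,C_K$ and the distribution of $Z$, such that $m(w)\le\sqrt K$.*

*(b) If $K=k(k-1)/2$, there is a trial in which all weights satisfy $m(w)\ge(k-1)/4\ge(\sqrt{2K}-1)/4$.*

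*(c) Consider any rule that determines $w_j$ from $C_j$ and the distribution of $Z$ alone. For every $K$, there is a trial in which the rule gives $m(w)\ge K/4$.*

Part (c) covers estimands that can be pre-specified without knowing the other arms. By Theorem 3(d), the ECE estimand is asymptotically minimax for $m(w)$ in this class. The weights in (a) solve a linear program. They achieve a smaller order by letting each arm's population depend on the criteria of its competitors.

## 6 Results

For SIMPLIFY, take the reported frequencies as the distribution of $Z$ and use separate controls. With the realized sub-study sizes as the benchmark,

$$
B\approx\begin{pmatrix}0.539&0.487\\0.487&0.608\end{pmatrix},\qquad \lambda_{\max}(B)\approx1.062 .
$$

About 6% more individuals would give both ECE effects the precision of the sub-study effects. Allocation (2) sends 49.8% of the doubly eligible individuals to the HS study.

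The cost is convex and nondecreasing in the shares $a_j$, by (S1) below. Its supremum is therefore approached by sending all doubly eligible individuals to one study. The two choices give 1.19 and 1.03, so the price for these criteria is 1.19.

For the stylized trial, take $K=10$, $\rho=1/2$ and equal variances. The table gives the sample size needed for the ECE effects, as a multiple of that of the equal-randomization benchmark.

| Controls | Allocation unchanged | Allocation (2) | Optimal $q_1$ in window 2 |
|---|---|---|---|
| Separate | 3.03 | 1.25 | 0.28 |
| Pooled | 1.92 | 1.13 | 0.21 |

Most of the apparent cost of the estimand is removed by reallocation.

## 7 Summary and Recommendations

A trial that targets ECE effects should be allocated for them. When the schedule is known, Theorem 1 gives the sample size and allocation from one eigenvalue computation. When it is not, (3) provides a guarantee for hierarchical and interval trials. Staggered entry alone never makes the price grow without bound. Crossing eligibility criteria can, and they call for computing the cost before the protocol is fixed.

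The universal constants are approached only with many arms, and the examples have much smaller costs. The analysis concerns asymptotic variances under Assumption 1 and treats closing dates as fixed by the protocol. Outcome-dependent closure is not covered. The sharp constants for non-anticipating allocation in interval trials and for a freely varying control probability remain open, within the ranges given by Theorems 4 and 2(c).

## Supplement: Technical Proofs

### S1 Proof of Theorem 1

Write $\lambda=\lambda_{\max}(B)$. Let $\tilde u\ge0$ be a unit eigenvector for $\lambda$, and put $\tilde x_j=\tilde u_j\sqrt{\alpha_j/v_j}$. For $q\in\mathcal P$, the Cauchy–Schwarz inequality and $\sum_jq_j\le1$ give, pointwise,

$$
\sum_j\tilde x_j^2w_j^2/q_j\ge\Big(\sum_j\tilde x_jw_j\Big)^2 .
$$

Hence

$$
\max_j\frac{V_j(q,w_j)}{v_j}\ge\sum_j\tilde u_j^2\frac{V_j(q,w_j)}{v_j}
\ge\Big\|\sum_j\tilde x_jw_j\Big\|^2+\sum_j\frac{\tilde u_j^2\beta_jE(w_j^2)}{v_j}
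=\tilde u^TB\tilde u=\lambda .
$$

Conversely, the vector $u$ in (2) is positive and satisfies $Bu\le\lambda u$ coordinatewise. Substitution gives

$$
\frac{V_j(q^{\rm eig},w_j)}{v_j}
=\frac{\alpha_j}{v_jx_j}\sum_kx_kE(w_jw_k)+\frac{\beta_jE(w_j^2)}{v_j}
=\frac{(Bu)_j}{u_j}\le\lambda . \qquad\square
$$

### S2 Proof of Theorem 2

For $a\ge0$, let $\lambda(a)$ be the largest eigenvalue of the Gram matrix of the functions $\sqrt{a_j}\,w_j$. This matrix has the same nonzero eigenvalues as the operator $f\mapsto\sum_ja_jE(w_jf)w_j$. Since $w_j\ge0$,

$$
\lambda(a)=\max_{f\ge0,\ \|f\|=1}\sum_ja_j\{E(w_jf)\}^2 . \tag{S1}
$$

For positive $a$, Theorem 1 with $\alpha_j=1$, $\beta_j=0$ and $v_j=1/a_j$ gives

$$
\min_{q\in\mathcal P}\max_j a_jE(w_j^2/q_j)=\lambda(a). \tag{S2}
$$

If $a_j=E(p_j)$ with $p\in\mathcal P$, then for $f\ge0$,

$$
\sum_ja_j\{E(w_jf)\}^2=E\Big[\sum_jp_j\{E(w_jf)\}^2\Big]\le\|M_wf\|^2 .
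$$

Equality holds when $p$ sends each $z$ to an eligible arm that maximizes $E(w_jf)$. Because $\lambda$ is continuous and $\mathcal P_+$ is dense in $\mathcal P$,

$$
\sup_{p\in\mathcal P_+}\lambda(a)=m(w). \tag{S3}
$$

**(a)** Here $V_j^*(p)=\alpha_j/a_j$. So $c(p,w)=\lambda(a)$ by (S2), and (S3) applies.

**(b)** By the Cauchy–Schwarz inequality, every weight $w_j'$ satisfies $E(w_j'^2/p_j)\ge1/a_j$ and $E(w_j'^2)\ge1/\mu_j$. Therefore

$$
V_j^*(p)\ge\alpha_j/a_j+\beta_j/\mu_j . \tag{S4}
$$

Taking $f=w_j$ in the definition of $m(w)$ gives $E(w_j^2)\le m(w)/\mu_j$. By (S2) and (S3), some $q$ has $E(w_j^2/q_j)\le m(w)/a_j$ for all $j$. Thus $V_j(q,w_j)\le m(w)V_j^*(p)$. This argument applies to any trial, including the replicated one.

For the lower bound, take $p\in\mathcal P_+$ in the original trial and give each copy of arm $j$ the allocation $p_j/R$. The weight $p_j/a_j$, together with $p_j\le1$, shows that each copy has benchmark variance at most $(\alpha_j+\beta_j/R)R/a_j$. Replication leaves the quadratic form in (S1) unchanged. By (S2), under any allocation some copy of some arm $j$ has variance at least $\alpha_j\lambda(a)R/a_j$. Divide and apply (S3).

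**(c)** Write $m=m(w^{\rm ece})$. The variance is now $E\{w_j^2(\sigma_j^2/\pi_j+\sigma_0^2/\pi_0)\}$. For a benchmark $\pi$, put $a_j=E(\pi_j)$. As in (S4), its smallest variance is at least $\sigma_j^2/a_j+\sigma_0^2/\mu_j$.

Since $(\pi_1,\dots,\pi_K)\in\mathcal P$, some $q$ has $E\{(w_j^{\rm ece})^2/q_j\}\le m/a_j$ for all $j$. Assign the control with probability $1/(m+1)$ and arm $j$ with probability $mq_j/(m+1)$. The ECE variance is then at most $(m+1)(\sigma_j^2/a_j+\sigma_0^2/\mu_j)$.

For the lower bound, use the replicated benchmark of (b) with $\rho=R^{-1/2}$, so that $\alpha_j+\beta_j/R\to\sigma_j^2$. Under any competing design, dropping the control term and applying (S2) shows that some copy has variance at least $\sigma_j^2\lambda(a)R/a_j$. Let $R\to\infty$ and apply (S3). $\square$

### S3 A covering lemma

Write $E_j$ for expectation given $Z\in C_j$. For a nonempty set $S$ of arms, let $M_Sg=\max_{j\in S}I(Z\in C_j)E_j(g)$. Put $r=1$ for hierarchical trials and $r=2$ for interval trials.

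**Lemma S1.** *For $g\ge0$, $s>0$ and $0<\theta<1$,*

$$
(1-\theta)\,s\,P(M_Sg>s)\le E(g-\theta s)_++(r-1)E(g-s)_+ .
$$

**Proof.** The event $U=\{M_Sg>s\}$ is the union of the sets $C_j$, $j\in S$, with $E_j(g)>s$. Choose a minimal subcover, and let $N(z)$ count its members that contain $z$. In a hierarchical trial the members are disjoint. Of three intervals with a common point, one lies in the union of the other two. In both cases, $1\le N\le r$ on $U$. Hence

$$
0\le E\{N(g-s)\}\le E\{I_U(g-s)\}+(r-1)E(g-s)_+ .
$$

Finally, $E\{I_U(g-s)\}\le E(g-\theta s)_+-(1-\theta)sP(U)$. $\square$

### S4 Proof of Theorem 3

Write $M$ for the maximal operator of the ECE weights.

**(a), (b)** Integrating Lemma S1 over $s$ gives

$$
\|Mg\|^2=\int_0^\infty2s\,P(Mg>s)\,ds\le\frac{\theta^{-1}+r-1}{1-\theta}\,\|g\|^2 .
$$

At $\theta=1/(1+\sqrt r)$, the constant is $(1+\sqrt r)^2$.

For sharpness, let $T$ be uniform on $[-1,1]$, and fix $0\le\gamma<1$ and $0<\delta<1/2$. Consider the intervals $(-\gamma x,x]$ and $[-x,\gamma x)$ for rational $x\in(0,1]$. The average of $g(t)=|t|^{-\delta}$ over either interval is $Ax^{-\delta}$, where

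$$
A=\frac{1+\gamma^{1-\delta}}{(1-\delta)(1+\gamma)} .
$$

So the supremum of the averages over intervals containing $t\neq0$ is at least $Ag(t)$.

A finite subfamily defines a trial in which $Z$ is the window between consecutive endpoints that contains $T$. The function $f=E\{g(T)\mid Z\}$ has the same interval averages as $g$, and its norm is no larger. By monotone convergence, the supremum of $m$ over finite subfamilies is at least $A^2$.

As $\delta\uparrow1/2$, $A\to2(1+\sqrt\gamma)/(1+\gamma)$. For $\gamma=0$, the family is hierarchical and the limit is $2$. For $\gamma=(\sqrt2-1)^2$, the limit is $1+\sqrt2$.

**(c)** Let $M_T$ and $M_X$ be the maximal operators of the $I_j$ and the $D_j$, each acting on its own coordinate. Independence gives $Mf\le M_TM_Xf$, so (a) and (b) give the bound. For sharpness, take all products of sets from two nearly extremal families, and the product of their test functions.

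**(d)** Let $f\ge0$ and $e_j=E_j(f)$. Partition $\{Mf>0\}$ into sets $F_j\subseteq C_j$ on which $Mf=e_j$. Since $f-e_j$ has mean zero on $C_j$,

$$
e_jE\{I_{F_j}(e_j-f)\}\le e_jE\{I_{C_j}(e_j-f)_+\}=e_jE\{I_{C_j}(f-e_j)_+\}\le\|f\|^2/4 .
$$

The last step uses $e(f-e)\le f^2/4$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$
\|Mf\|^2-\|Mf\|\,\|f\|\le K\|f\|^2/4 .
$$

Thus $\sqrt m\le(1+\sqrt{K+1})/2$.

For the lower bound, let $Z$ be uniform on $\{0,\dots,K\}$ and $C_j=\{0,j\}$. Take $f(0)=K$ and $f(j)=1$ for $j\ge1$. Then $Mf\equiv(K+1)/2$ and $\|f\|^2=K$, so $m\ge(K+1)^2/(4K)$. To realize this example by thresholds, place type $0$ at $(T,X)=(0,0)$ and type $j$ at $(j,K+1-j)$. Then $C_j=\{T\le j,\ X\le K+1-j\}$. $\square$

### S5 Proof of Theorem 4

*Feasibility.* Put $H_0=0$. Since $y\le e^y-1$, we have $q_j^{\rm on}\le e^{-\eta H_{j-1}}-e^{-\eta H_j}$. The sum telescopes to at most $1$, so $q^{\rm on}\in\mathcal P_+$.

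*Reduction to an exponential moment.* Fix $j$ and let $G=E_j(e^{\eta H_j})$. Then

$$
V_j(q^{\rm on},w_j^{\rm ece})=\frac G\eta\,\frac{\alpha_j}{a_j}+\frac{\beta_j}{\mu_j}.
$$

By (S4), it suffices to prove $G/\eta\le L$. Note that $\eta=1/(2r)$ in both cases.

*Localization.* Let $S=\{k\le j:C_k\cap C_j\ne\emptyset\}$. The union of these sets has probability at most $\kappa\mu_j$, where $\kappa=1$ in a hierarchical trial and $\kappa=3$ in an interval trial. In the first case, each set is contained in $C_j$. In the second, the union is covered by $C_j$ and the two members reaching farthest left and farthest right.

Define $g=I(Z\in C_j)e^{\eta H_j}/G$ and $D=E_j(g\log g)$. Then $E_j(g)=1$ and

$$
\log G=\eta E_j(H_jg)-D . \tag{S5}
$$

Because the shares $a_k$ come from an allocation $p$,

$$
\mu_jE_j(H_jg)=\sum_{k\in S}a_kE_k(g)=E\Big\{\sum_{k\in S}p_kE_k(g)\Big\}\le E(M_Sg). \tag{S6}
$$

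*Entropy bound.* For $y\ge0$ and $b>0$,

$$
\int_b^\infty\frac{(y-s)_+}{s}\,ds\le y\log(y/b)-y+b .
$$

This is an equality for $y\ge b$. For $y<b$, the left side is zero and the right side is nonnegative. At $y=g$, the right side has $E_j$-mean $\phi(b)=D-\log b-1+b$.

In $E(M_Sg)=\int_0^\infty P(M_Sg>s)\,ds$, bound the integrand by $\kappa\mu_j$ for $s\le b$. For $s>b$, use Lemma S1 with $\theta=1/2$. Since $g$ vanishes off $C_j$,

$$
\begin{aligned}
E(M_Sg)/\mu_j&\le\kappa b+2\{\phi(b/2)+(r-1)\phi(b)\}\\
&=2r(D-\log b-1)+2\log2+(\kappa+2r-1)b .
\end{aligned}
$$

Substitute this in (S6) and (S5). The terms in $D$ cancel, leaving

$$
\log G\le-\log b-1+\frac{\log2}{r}+\frac{(\kappa+2r-1)b}{2r}.
$$

The choice $b=2r/(\kappa+2r-1)$ gives

$$
G/\eta\le2^{1/r}(\kappa+2r-1).
$$

This equals $4$ for $(r,\kappa)=(1,1)$ and $6\sqrt2$ for $(r,\kappa)=(2,3)$. $\square$

### S6 Proof of Theorem 5

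**(a)** We construct weights such that

$$
\sum_jE(p_j)\,w_j(z)\le\sqrt K\qquad\text{for all }p\in\mathcal P,\ z\in\mathcal Z . \tag{S7}
$$

Given (S7), Jensen's inequality yields

$$
\sum_ja_j\{E(w_jf)\}^2\le E\Big(f^2\sum_ja_jw_j\Big)\le\sqrt K\,\|f\|^2 ,
$$

and (S1) and (S3) give $m(w)\le\sqrt K$.

It suffices to check (S7) at the finitely many vertices of $\mathcal P$. The weights form a polytope, and the left side is linear in them. By the minimax theorem, it is enough to show that every distribution $Q$ of a pair $(p,\zeta)$, with $p$ a vertex and $\zeta\in\mathcal Z$, satisfies

$$
\sum_jh_j\le\sqrt K,\qquad\text{where } h_j=\min_{w_j}E_Q\{a_jw_j(\zeta)\}.
$$

Put $\bar p_j=E_Q(p_j)$ and $\psi(z)=Q(\zeta=z)/P(Z=z)$. Then $\bar p\in\mathcal P$ and $E(\psi)=1$.

We bound $h_j$ in two ways. The ECE weight gives $h_j\le E(\bar p_j)/\mu_j$. A weight concentrated at a minimizer of $\psi$ on $C_j$, together with $a_j\le\mu_j$, gives $h_j\le\mu_j\min_{C_j}\psi$. Multiplying these bounds,

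$$
h_j^2\le E(\bar p_j)\min_{C_j}\psi\le E(\bar p_j\psi).
$$

Hence $\sum_jh_j^2\le E(\psi)=1$, and $\sum_jh_j\le\sqrt K$.

**(b)** Let $Z$ be uniform on $k$ types, with one arm for each pair $\{s,t\}$. Let $b_{st}$ be the mass that this arm's target population puts on $s$. Since $b_{st}+b_{ts}=1$, we have $b_{st}^2+b_{ts}^2\ge1/2$. Summing over pairs shows that some $s$ satisfies

$$
\sum_{t\ne s}b_{st}^2\ge(k-1)/4 .
$$

For $f=I(Z=s)$, we have $M_wf(t)\ge b_{st}$ for every $t\neq s$. Thus $m(w)\ge(k-1)/4$, and $k\ge\sqrt{2K}$.

**(c)** Apply the rule to the trial in (b) with $k=K+1$, and retain only the $K$ arms containing the selected type $s$. Their weights do not change, so the same $f$ gives $m(w)\ge K/4$. $\square$
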